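\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Hk}{\mathcal{H}_{k}}

\begin{document}

\title{Bounding the Travel Without the Drift: A Short Proof of the MoveUCB Regret Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A movable antenna without channel knowledge must learn where to stand while paying for every move. Choi, Tae, Lee, and Hong proposed MoveUCB for this problem and bounded its dynamic regret. The hard step of their analysis limits how much the acquisition function changes over time, and it combines a confidence bound under drift with a reverse chain decomposition of the information gain. We give a shorter proof of their theorem, for the same algorithm and assumptions, in which this step needs neither tool. It follows instead from a deterministic inequality: a sliding-window upper confidence bound changes slowly on every data sequence of moderate size. The drift thus disappears from the travel bound. For horizon $T$ and variation budget $V_T$, we recover the known rate $\tilde O(T^{7/8}V_T^{1/8})$, and a longer window improves it to $\tilde O(T^{6/7}V_T^{1/7}+T^{3/4})$.
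\end{abstract}

\section{Introduction}
\label{sec:intro}

A movable antenna (MA) can leave a fade by shifting over a distance comparable to the wavelength~\cite{zhu}. Without channel state information, a good position has to be found from measurements taken along the way~\cite{zeng}. Choi, Tae, Lee, and Hong~\cite{choi} modeled this search as a kernelized bandit~\cite{srinivas,chowdhury} with a drifting reward, a speed limit, and an energy cost. Their algorithm, MoveUCB, heads for a target with a high upper confidence bound (UCB) and changes the target only when another position leads by a margin. Their main theorem~\cite[Theorem~1]{choi} bounds the dynamic regret. Their later extension to arrays~\cite{choi2} follows the same decomposition, and we know of no other proof.

The estimation and staleness terms of that theorem are familiar from sliding-window bandits~\cite{cheung,russac,zhao,zhou}. The difficulty is the travel. In~\cite{choi} it is reduced to the total movement $S_T$ of the acquisition function. To bound $S_T$, each sample that enters or leaves the window is compared with the true reward, which brings in the confidence event, the noise, the staleness, and the drift. Departing samples are handled by expanding the information gain in reverse order, a device with a counterpart in sliding-window matrix sketching~\cite{braverman}. The full analysis takes seven lemmas and a proposition.

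The comparison with the true reward can be avoided, because an estimator can be stable without being accurate. Our contributions are the following:
\begin{itemize}
\item We bound the movement of a sliding-window UCB for \emph{arbitrary} positions and observations (Lemma~\ref{lem:stable}). The proof involves no reward function, no confidence bound, and no drift.
\item We replace two further arguments by telescoping sums. A window cannot lose more information than it has gained, which removes the reverse decomposition (Lemma~\ref{lem:sums}). Every switch raises the score of the target, which counts the switches (Lemma~\ref{lem:travel}).
\item We deduce the theorem of~\cite{choi} with explicit constants, together with its bound on $S_T$ and its rate. Our bound on $S_T$ has no drift term, so the rate improves with no further argument.
\end{itemize}

Several ideas are borrowed. From~\cite{choi} we keep the quantity $S_T$, the split into dwell and transit slots, the charge of one traversal per target, and the view of a window shift as an insertion followed by a deletion. The confidence bound and the block argument for arriving samples follow~\cite{cheung,russac,zhou,choi}. Deriving stability from the optimality conditions of a regularized fit is due to Bousquet and Elisseeff~\cite{bousquet}, and log-determinant bounds for ridge regression on arbitrary sequences go back to~\cite{vovk,azoury}. We use two published results without proof: a self-normalized noise bound~\cite{abbasi,whitehouse} and, for the rate only, the information gain of the squared exponential kernel~\cite{srinivas}. The analysis in~\cite{choi} relies on the same two kinds of input.

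Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the problem and the algorithm. Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:conclusion} concludes. As the algorithm is unchanged, we refer to~\cite{choi} for simulations.

\section{System Model and Problem Formulation}
\label{sec:model}

\subsection{System Model}

The antenna starts at $x_0\in\mathcal D\triangleq[0,D]$. In slot $t=1,\dots,T$ it takes a position $x_t\in\mathcal D$, chosen from past observations subject to $|x_t-x_{t-1}|\le\rho_{\max}$. It pays $c_{\mathrm e}|x_t-x_{t-1}|$ for the move, earns $g_t(x_t)$, and observes
\begin{equation}
 r_t=g_t(x_t)+\epsilon_t .
\end{equation}
The reward functions $g_t$ are unknown and fixed in advance.

\subsection{Problem Formulation}

Let $\mathrm{OPT}_T$ be the largest net reward of any trajectory from $x_0$ that obeys the speed limit. The dynamic regret is
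\begin{equation}
 \mathcal R_T\triangleq\mathrm{OPT}_T-\sum_{t=1}^{T}\big(g_t(x_t)-c_{\mathrm e}|x_t-x_{t-1}|\big).
 \label{eq:regret}
\end{equation}
The definition in~\cite{choi} carries an expectation, while the theorem there is a high-probability statement. We bound the random variable~\eqref{eq:regret}, as in~\cite{choi2}, and treat its mean in Remark~\ref{rem:mean}.

\section{The MoveUCB Algorithm}
\label{sec:algorithm}

\subsection{Reward Estimation}

With $y=x-x'$, the kernel of~\cite{choi} is
\begin{equation}
 k(x,x')=\sigma_c^2+\sum_{q=0}^{Q}\sigma_q^2\cos(\nu_q y)\,e^{-y^2/(2\varsigma_q^2)},
 \label{eq:kernel}
\end{equation}
where $\nu_0=0$ and $2\pi/\nu_q$, $q\ge1$, are the fringe periods. Let $\Hk$ be its reproducing kernel Hilbert space on $\mathcal D$, and let $\sigma_f^2\triangleq k(x,x)>0$.

For a set $\W$ of slots, write $\mathbf K_\W=[k(x_s,x_{s'})]_{s,s'\in\W}$, $\mathbf k_\W(x)=[k(x,x_s)]_{s\in\W}$, and $\mathbf r_\W=[r_s]_{s\in\W}$. Given a ridge $\varrho>0$ and a confidence parameter $\beta>0$, set
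\begin{align}
 \mu_\W(x)&=\mathbf k_\W(x)^{\mathrm T}(\mathbf K_\W+\varrho\mathbf I)^{-1}\mathbf r_\W,\label{eq:mean}\\
 \sigma_\W^2(x)&=\sigma_f^2-\mathbf k_\W(x)^{\mathrm T}(\mathbf K_\W+\varrho\mathbf I)^{-1}\mathbf k_\W(x),\\
 U_\W(x)&=\mu_\W(x)+\beta\sigma_\W(x),
\end{align}
with $\mu_\emptyset=0$ and $\sigma_\emptyset=\sigma_f$. The algorithm uses the windows $\W_t\triangleq\{s\ge1:t-w<s\le t\}$, where $1\le w\le T$. A subscript $t$ abbreviates $\W_t$.

\subsection{Position Selection}

Positions are scored by the acquisition function
\begin{equation}
 F_t(x)\triangleq U_t(x)-\tilde c\,|x-x_t|,\quad
 \tilde c\triangleq\frac1w\Big(c_{\mathrm e}+\frac{\eta\sigma_f}{\rho_{\max}}\Big),
\end{equation}
with a constant $\eta>0$. Targets lie on the grid $\mathcal X_g=\{0,\Delta_g,\dots,D\}$, and the first is $z_0=x_0\in\mathcal X_g$. For $t\ge1$, MoveUCB keeps $z_t=z_{t-1}$ if $F_t(z_{t-1})\ge\max_{\mathcal X_g}F_t-\Delta$, and otherwise lets $z_t$ maximize $F_t$ on $\mathcal X_g$. The next position $x_{t+1}$ is the point closest to $z_t$ within distance $\rho_{\max}$ of $x_t$. In particular, $x_1=x_0$.

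We use the target rule only through two consequences:
\begin{align}
 F_t(z_t)&\ge F_t(x)-\Delta\quad\text{for all }x\in\mathcal X_g,\label{eq:near}\\
 F_t(z_t)&\ge F_t(z_{t-1})+\Delta\,\mathbf 1\{z_t\ne z_{t-1}\}.\label{eq:gain}
\end{align}
The first holds at $t=0$ as well, since $U_0$ is constant.

\section{Regret Analysis}
\label{sec:analysis}

The three lemmas of this section are deterministic. The assumptions enter only when the lemmas are combined.

\subsection{Preliminaries}

\begin{assumption}[Reward regularity]
\label{as:reward}
Each $g_t$ lies in $\Hk$ and satisfies $\|g_t\|_{\Hk}\le B$ and $\|g_t\|_\infty\le g_{\max}$.
\end{assumption}

\begin{assumption}[Observation noise]
\label{as:noise}
Given the past, each $\epsilon_t$ is $R$-sub-Gaussian, where $R>0$.
\end{assumption}

Here $\|\cdot\|_\infty$ is the supremum over $\mathcal D$. The total movements of the reward and of the acquisition function are
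\begin{equation*}
 V_T\triangleq\sum_{t=1}^{T-1}\|g_{t+1}-g_t\|_\infty,\quad
 S_T\triangleq\sum_{t=1}^{T-1}\|F_{t+1}-F_t\|_\infty .
\end{equation*}
Let $\Lambda(\W)\triangleq\ln\det(\mathbf I+\mathbf K_\W/\varrho)\ge0$, with $\Lambda(\emptyset)=0$. The maximum information gain $\gamma_w$ is the largest value of $\Lambda/2$ over $w$ positions in $\mathcal D$. We abbreviate
\begin{equation}
 m\triangleq\lceil T/w\rceil\le 2T/w,\qquad \Gamma\triangleq2(\varrho+\sigma_f^2)\gamma_w .
\end{equation}
Constants in $O(\cdot)$ may depend on the fixed problem parameters, but not on $T$, $w$, $V_T$, $\Delta$, or the confidence level $\delta$.

We work with the inner product on $\Hk$ given by
\begin{equation}
 \langle f,h\rangle_\W\triangleq\langle f,h\rangle_{\Hk}+\frac1\varrho\sum_{s\in\W}f(x_s)h(x_s)
\end{equation}
and its norm $\|\cdot\|_\W$. The standard identities of ridge regression, checked in Appendix~\ref{app:ridge}, then read
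\begin{gather}
 \langle\mu_\W,f\rangle_\W=\frac1\varrho\sum_{s\in\W}r_sf(x_s)\quad\text{for all }f\in\Hk,\label{eq:normal}\\
 \sigma_\W(x)=\max\{f(x):\|f\|_\W\le1\},\label{eq:dual}\\
 \Lambda(\W\cup\{s\})-\Lambda(\W)=\ln\big(1+\sigma_\W^2(x_s)/\varrho\big),\label{eq:schur}
\end{gather}
the last for $s\notin\W$. By~\eqref{eq:dual}, $\sigma_\W$ decreases as $\W$ grows, and $|f(x)|\le\sigma_\W(x)\|f\|_\W\le\sigma_f\|f\|_\W$. For any vector $\mathbf a$, the Cauchy--Schwarz inequality gives
\begin{equation}
 \frac1\varrho\sum_{s\in\W}a_sf(x_s)\le\frac{\|\mathbf a\|_2}{\sqrt\varrho}\,\|f\|_\W .
 \label{eq:cs}
\end{equation}

For $0\le t<T$, let $p_t\triangleq\sigma_t(x_{t+1})$ and $q_t\triangleq\sigma_{t+1}(x_{t+1-w})$ be the uncertainties at the arriving and the departing sample. For $t<w$ no sample departs, and we put $q_t\triangleq0$.

\begin{lemma}[Uncertainty sums]
\label{lem:sums}
For any positions, $\sum_t p_t^2\le m\Gamma$ and $\sum_t q_t^2\le m\Gamma$.
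\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:schur},
\begin{align*}
 \ln(1+p_t^2/\varrho)&=\Lambda(\W_t\cup\W_{t+1})-\Lambda(\W_t),\\
 \ln(1+q_t^2/\varrho)&=\Lambda(\W_t\cup\W_{t+1})-\Lambda(\W_{t+1}).
\end{align*}
The difference of the two lines sums over $t$ to $\Lambda(\W_T)\ge0$. This gives the first inequality in
\begin{equation*}
 \sum_t\ln(1+q_t^2/\varrho)\le\sum_t\ln(1+p_t^2/\varrho)\le2m\gamma_w .
\end{equation*}
For the second, cut $\{1,\dots,T\}$ into $m$ blocks of at most $w$ consecutive slots. The predecessors of $t+1$ in its block lie in $\W_t$, so conditioning on them alone can only increase $p_t$. By~\eqref{eq:schur}, the increased terms of a block $\mathcal B$ add up to $\Lambda(\mathcal B)\le2\gamma_w$. Finally, $\ln(1+u^2/\varrho)\ge u^2/(\varrho+\sigma_f^2)$ for $0\le u\le\sigma_f$.
\end{IEEEproof}

\subsection{Bounding the Travel}

We bound the travel by $S_T$, and then $S_T$ by the size of the observations.

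\begin{lemma}[Travel]
\label{lem:travel}
Every run of MoveUCB satisfies
\begin{equation*}
 \sum_{t=1}^{T}|x_t-x_{t-1}|\le2D\,(1+S_T/\Delta).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $N$ count the $t\in\{2,\dots,T\}$ with $z_t\ne z_{t-1}$. Sum~\eqref{eq:gain}, replace each $F_t(z_{t-1})$ by $F_{t-1}(z_{t-1})$, and then replace $F_T$ by $F_1$. Each of the two steps costs at most $S_T$:
\begin{align*}
 \Delta N&\le\sum_{t=2}^{T}\big[F_t(z_t)-F_t(z_{t-1})\big]\\
 &\le S_T+F_T(z_T)-F_1(z_1)\\
 &\le2S_T+F_1(z_T)-F_1(z_1)\le2S_T+\Delta,
\end{align*}
where the last inequality is~\eqref{eq:near}. Since $x_1=x_0$ and the antenna covers at most $D$ while its target is unchanged, the travel is at most $D(N+1)$.
\end{IEEEproof}

The next lemma is the main simplification. When a sample of uncertainty $u$ is added, the mean moves by $O(u)$ times the prediction residual. We bound the residual crudely, by the size of the observation plus the size of the prediction. For bounded data the prediction is $O(\sqrt w\,u)$, so the large factor $\sqrt w$ multiplies $u^2$, whose average is only $O(\gamma_w/w)$.

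\begin{lemma}[Stability on arbitrary data]
\label{lem:stable}
For any positions and any real $r_1,\dots,r_T$, let $Y\triangleq\max_{t\le T}\|\mathbf r_{\W_t}\|_2$. Then
\begin{equation*}
 \sum_{t=0}^{T-1}\|U_{t+1}-U_t\|_\infty\le\frac{2m\sigma_f}{\varrho}\Big[Y\sqrt\Gamma+\Big(\beta+\frac{Y}{\sqrt\varrho}\Big)\Gamma\Big].
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $\W$ be a window, $s\notin\W$, $\W'=\W\cup\{s\}$, and $u=\sigma_\W(x_s)$. Taking $f=\mu_\W$ in~\eqref{eq:normal} and~\eqref{eq:cs} gives $\|\mu_\W\|_\W\le Y/\sqrt\varrho$, so $|\mu_\W(x_s)|\le uY/\sqrt\varrho$. Now subtract~\eqref{eq:normal} for $\W$ from~\eqref{eq:normal} for $\W'$, with $f=h\triangleq\mu_{\W'}-\mu_\W$:
\begin{align*}
 \|h\|_\W^2\le\|h\|_{\W'}^2&=\varrho^{-1}\big(r_s-\mu_\W(x_s)\big)h(x_s)\\
 &\le\varrho^{-1}\big(|r_s|+uY/\sqrt\varrho\big)\,u\,\|h\|_\W .
\end{align*}
This bounds $\|h\|_\infty\le\sigma_f\|h\|_\W$. Next, every $f$ satisfies $\|f\|_{\W'}^2\le(1+u^2/\varrho)\|f\|_\W^2$, so~\eqref{eq:dual} gives $\sigma_{\W'}\le\sigma_\W\le(1+u^2/\varrho)\sigma_{\W'}$. Together,
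\begin{equation}
 \|U_{\W'}-U_\W\|_\infty\le\frac{\sigma_f}{\varrho}\Big[|r_s|u+\Big(\beta+\frac Y{\sqrt\varrho}\Big)u^2\Big].
 \label{eq:step}
\end{equation}
Use~\eqref{eq:step} to compare both $\W_t$ and $\W_{t+1}$ with their union. The first comparison has $(s,u)=(t+1,p_t)$. The second, needed only for $t\ge w$, has $(s,u)=(t+1-w,q_t)$. Over all comparisons, $\sum u^2\le2m\Gamma$ by Lemma~\ref{lem:sums}. Also $\sum r_s^2\le2mY^2$, because each $s$ occurs at most twice and $m$ windows cover the horizon. Hence $\sum|r_s|u\le2mY\sqrt\Gamma$, and summing~\eqref{eq:step} proves the claim.
\end{IEEEproof}

\subsection{Main Result}

Let $C_0\triangleq D(c_{\mathrm e}+2g_{\max}/\rho_{\max})$, which bounds the energy and the reward lost in one traversal.

\begin{theorem}[Regret of MoveUCB]
\label{thm:regret}
Under Assumptions~\ref{as:reward} and~\ref{as:noise}, take $\delta\in(0,1)$, $\Delta>0$, $\Delta_g=O(D/T)$, and $\beta=B+\frac R{\sqrt\varrho}\sqrt{2(\gamma_w+1+\ln(2T/\delta))}$. With probability at least $1-\delta$, MoveUCB satisfies both
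\begin{equation}
 \mathcal R_T=O\Big(\beta T\sqrt{\frac{\gamma_w}w}+\frac{\sigma_f}{\sqrt\varrho}w^{3/2}V_T+\frac{C_0S_T}\Delta+\Delta T\Big)
 \label{eq:main}
\end{equation}
and
\begin{equation}
 S_T=O\big(\beta T\sqrt{\gamma_w/w}\big).
 \label{eq:surface}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:proof} proves both bounds and gives the constants of~\eqref{eq:main} in~\eqref{eq:explicit}.
\end{IEEEproof}

Bound~\eqref{eq:main} is~\cite[Theorem~1]{choi}. Bound~\eqref{eq:surface} is~\cite[Lemma~6]{choi} without its drift term of order $w^{3/2}V_T$, and with a constant that now involves $g_{\max}/R$.

To obtain a rate, let $\tilde O(\cdot)$ suppress powers of $\ln(2T/\delta)$. Appendix~\ref{app:kernel} shows that $\gamma_w=\tilde O(1)$, so $\beta=\tilde O(1)$ and $S_T=\tilde O(T/\sqrt w)$. The margin $\Delta=\sqrt{C_0}\,w^{-1/4}$ then gives
\begin{equation}
 \mathcal R_T=\tilde O\big(Tw^{-1/4}+w^{3/2}V_T\big).
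\end{equation}
We may assume $V_T\le T$, since the regret is always $O(T)$. Up to logarithms, the tuning of~\cite{choi} is this margin with $w=\lceil(T/V_T)^{1/2}\rceil$, which fits in the horizon when $V_T\ge1/T$. It yields the rate $\tilde O(T^{7/8}V_T^{1/8})$ obtained there. The longer window $w=\min\{T,\lceil(T/V_T)^{4/7}\rceil\}$ yields
\begin{equation}
 \mathcal R_T=\tilde O\big(T^{6/7}V_T^{1/7}+T^{3/4}\big),
\end{equation}
which is at least as good throughout that range. Both rates are sublinear once $T/V_T$ exceeds a sufficiently large power of $\ln(2T/\delta)$.

\begin{remark}[Travel under arbitrary drift]
The proof of~\eqref{eq:surface} uses the rewards only through $\|g_t\|_\infty\le g_{\max}$. By Lemma~\ref{lem:travel}, the travel per slot is therefore $O(1/T+\beta\sqrt{\gamma_w/w}/\Delta)$ even when $V_T=\Theta(T)$, as in the continuous drift model simulated in~\cite{choi}.
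\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The travel of MoveUCB is small because its acquisition function is stable, and this stability holds on any data of moderate size. Separating it from the accuracy of the estimator reduces the regret guarantee of~\cite{choi} to three deterministic lemmas and the usual optimism argument. It also lowers the exponent of $T$ from $7/8$ to $6/7$. We do not know whether MoveUCB attains the exponent $3/4$ known for sliding-window UCB without a speed limit.

\appendices

\section{Proof of Theorem~\ref{thm:regret}}
\label{app:proof}

By the self-normalized inequality (Appendix~\ref{app:noise}), with probability at least $1-\delta$, for all $t\le T$ and $f\in\Hk$,
\begin{align}
 \frac1\varrho\sum_{s\in\W_t}\epsilon_sf(x_s)&\le(\beta-B)\|f\|_t,\label{eq:noise1}\\
 \sum_{s\in\W_t}\epsilon_s^2&\le2R^2w+2\varrho\beta^2.\label{eq:noise2}
\end{align}
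We argue on this event.

\smallskip
\noindent\emph{Confidence.} Fix $0\le t<T$. We compare $\mu_t$ directly with the next reward, $g\triangleq g_{t+1}$. For $s\in\W_t$ we have $r_s=g(x_s)+\epsilon_s+d_s$, where
\begin{equation*}
 |d_s|\le v_t\triangleq\sum_{j\in\W_t}\|g_{j+1}-g_j\|_\infty .
\end{equation*}
With $h=\mu_t-g$, equations~\eqref{eq:normal}, \eqref{eq:noise1}, and~\eqref{eq:cs} give
\begin{align*}
 \|h\|_t^2&=\frac1\varrho\sum_{s\in\W_t}(\epsilon_s+d_s)h(x_s)-\langle g,h\rangle_{\Hk}\\
 &\le\big((\beta-B)+v_t\sqrt{w/\varrho}+B\big)\|h\|_t .
\end{align*}
By~\eqref{eq:dual}, for every $x\in\mathcal D$,
\begin{equation}
 |\mu_t(x)-g(x)|\le\beta\sigma_t(x)+e_t,\quad e_t\triangleq\sigma_fv_t\sqrt{w/\varrho}.
 \label{eq:conf}
\end{equation}

\noindent\emph{One slot.} Let $\ell_t\triangleq\max_{\mathcal D}g-g(x_{t+1})$. The function $g$ is $BL_k$-Lipschitz, with $L_k$ as in Appendix~\ref{app:kernel}, so some $\hat x\in\mathcal X_g$ has $g(\hat x)\ge\max_{\mathcal D}g-BL_k\Delta_g$. If $x_{t+1}=z_t$, then~\eqref{eq:conf} and~\eqref{eq:near} give
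\begin{align*}
 g(\hat x)\le U_t(\hat x)+e_t&\le U_t(z_t)+\Delta+\tilde cD+e_t\\
 &\le g(x_{t+1})+2\beta p_t+2e_t+\Delta+\tilde cD .
\end{align*}
Otherwise the antenna moves by exactly $\rho_{\max}$, and $\ell_t\le2g_{\max}$. In both cases,
\begin{align}
 \ell_t+c_{\mathrm e}|x_{t+1}-x_t|\le{}&2\beta p_t+2e_t+\Delta+\tilde cD+BL_k\Delta_g\nonumber\\
 &+(C_0/D)\,|x_{t+1}-x_t| .
 \label{eq:slot}
\end{align}

\noindent\emph{Summation.} Since $\mathrm{OPT}_T\le\sum_t\max_{\mathcal D}g_t$, the left sides of~\eqref{eq:slot} sum to at least $\mathcal R_T$. Lemma~\ref{lem:sums} gives $\sum_tp_t\le\sqrt{Tm\Gamma}\le T\sqrt{2\Gamma/w}$. A slot lies in at most $w$ windows, so $\sum_tv_t\le wV_T$. With Lemma~\ref{lem:travel},
\begin{align}
 \mathcal R_T\le{}&2\beta T\sqrt{\frac{2\Gamma}w}+\frac{2\sigma_f}{\sqrt\varrho}w^{3/2}V_T+\frac{2C_0S_T}\Delta+\Delta T\nonumber\\
 &+2C_0+(\tilde cD+BL_k\Delta_g)T .
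 \label{eq:explicit}
\end{align}
The second line is $O(T/w)$. The first term absorbs it, because $\beta\ge R\sqrt{2/\varrho}$ and $\gamma_w\ge\gamma_1>0$. This proves~\eqref{eq:main}.

\smallskip
\noindent\emph{The bound on $S_T$.} By~\eqref{eq:noise2},
\begin{equation}
 Y\le(g_{\max}+2R)\sqrt w+2\sqrt\varrho\,\beta .
 \label{eq:Y}
\end{equation}
The penalty $\tilde c|x-x_t|$ changes by at most $\tilde c\rho_{\max}=O(1/w)$ per slot, so Lemma~\ref{lem:stable} gives
\begin{equation*}
 S_T=O\big(T\gamma_w/\sqrt w+\beta T\gamma_w/w\big).
\end{equation*}
This proves~\eqref{eq:surface}, since $\sqrt{\gamma_w}=O(\beta)$ by the choice of $\beta$ and $\gamma_w/w\le\sigma_f^2/(2\varrho)$ by~\eqref{eq:schur}.\hfill$\blacksquare$

\begin{remark}[Expected regret]
\label{rem:mean}
Inequality~\eqref{eq:slot} uses~\eqref{eq:noise1} for one window only. That instance fails with probability at most $\delta/(2T)$, and a failure costs at most $2g_{\max}$. Hence $\mathbb E\mathcal R_T$ obeys~\eqref{eq:explicit} with $\mathbb ES_T$ in place of $S_T$ and $\delta g_{\max}$ added. A union bound and integration of the tail in~\eqref{eq:chi} give $\mathbb E\max_t\sum_{s\in\W_t}\epsilon_s^2\le2R^2w+4R^2(1+\ln T)$. Thus $\mathbb EY$ obeys~\eqref{eq:Y}, and Theorem~\ref{thm:regret} also holds in expectation.
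\end{remark}

\section{Proof of Supporting Facts}

\subsection{Ridge Identities}
\label{app:ridge}

By~\eqref{eq:mean}, $\mu_\W=\sum_sa_sk(\cdot,x_s)$ with $\mu_\W(x_s)+\varrho a_s=r_s$, and the reproducing property gives~\eqref{eq:normal}. Let $\psi$ be the same fit with responses $k(x,x_s)$ in place of $r_s$. By~\eqref{eq:normal}, $\kappa=k(\cdot,x)-\psi$ satisfies $\langle\kappa,f\rangle_\W=f(x)$ for all $f$. Hence $\|\kappa\|_\W^2=\kappa(x)=\sigma_\W^2(x)$, which gives~\eqref{eq:dual}. Identity~\eqref{eq:schur} is the Schur complement formula for a determinant.

\subsection{Noise Bounds}
\label{app:noise}

We use the following result of~\cite{abbasi}, in the form given in~\cite[Theorem~1]{whitehouse}. Let $\varphi_1,\dots,\varphi_n$ be a predictable sequence in a separable Hilbert space, with Gram matrix $\mathbf G$, and let $\epsilon_1,\dots,\epsilon_n$ be adapted and conditionally $R$-sub-Gaussian. Fix $\alpha>0$ and $\delta'\in(0,1)$, and put $A=\alpha I+\sum_s\varphi_s\otimes\varphi_s$. With probability at least $1-\delta'$,
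\begin{equation*}
 \Big\|A^{-1/2}\sum_s\epsilon_s\varphi_s\Big\|^2\le R^2\Big(\ln\det\Big(\mathbf I+\frac{\mathbf G}\alpha\Big)+2\ln\frac1{\delta'}\Big).
\end{equation*}

Apply it twice to each of $\W_1,\dots,\W_T$, with $\delta'=\delta/(2T)$. First take $\varphi_s=k(\cdot,x_s)$ and $\alpha=\varrho$. Then $\|A^{1/2}f\|_{\Hk}^2=\varrho\|f\|_t^2$ and the right side is at most $\varrho(\beta-B)^2$, so the Cauchy--Schwarz inequality gives~\eqref{eq:noise1}. Next take fixed orthonormal $\varphi_s$ and $\alpha=1$. The left side is $\frac12\sum_s\epsilon_s^2$ and $\mathbf G=\mathbf I$, so
\begin{equation}
 \sum_{s\in\W_t}\epsilon_s^2\le2R^2w+4R^2\ln(1/\delta'),
 \label{eq:chi}
\end{equation}
which gives~\eqref{eq:noise2}. The $2T$ failure probabilities add up to $\delta$.

\subsection{Kernel Properties}
\label{app:kernel}

Let $L_k^2\triangleq\sum_{q=0}^{Q}\sigma_q^2(\nu_q^2+\varsigma_q^{-2})$. Since $1-e^{-b}\cos a\le b+a^2/2$ for $b\ge0$,
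\begin{equation*}
 \|k(\cdot,x)-k(\cdot,x')\|_{\Hk}^2=2\big(\sigma_f^2-k(x,x')\big)\le L_k^2|x-x'|^2 .
\end{equation*}
A function of norm at most $B$ is therefore $BL_k$-Lipschitz.

For the information gain we compare spectra, as in~\cite{choi,choi2}. The spectral density of $k-\sigma_c^2$ is a finite sum of Gaussians. It is at most a constant $C$ times the density of a squared exponential kernel whose length scale is strictly below $\min_q\varsigma_q$. On any $w$ positions the Gram matrices thus satisfy $\mathbf K\preceq\sigma_c^2\mathbf 1\mathbf 1^{\mathrm T}+C\mathbf K_{\mathrm{SE}}$. The rank-one part adds at most $\ln(1+w\sigma_c^2/\varrho)$ to the log-determinant. By~\cite[Theorem~5]{srinivas}, a squared exponential kernel on a compact interval has maximum information gain $O(\ln^2(2w))$ for any fixed ridge, here $\varrho/C$. Hence $\gamma_w=O(\ln^2(2w))$.

\end{document}
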